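\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\hn}{$\mathcal{H}_2$ }
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Transient losses under droop and distributed PI-control:\\
a short proof by energy balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the formulas of Tegling, Andreasson,
Simpson-Porco and Sandberg for the transient resistive losses of a linearized
microgrid under droop control and distributed averaging PI (DAPI) control. As in
their theorem, the network is connected, the inverters are identical, and the
conductances and communication gains are proportional to the line susceptances.
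We apply a unit step to each network mode and follow the stored energy. An energy
balance gives both input-output stability and the droop formula, and one further
integration by parts gives the DAPI formula. No Lyapunov equation, Routh test or
table of integrals is needed. The energy balance also shows that DAPI control
has strictly smaller losses than droop control for any undirected communication
graph and any positive filter and integrator constants, provided that the droop
coefficients and the resistance-to-reactance ratios remain uniform.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The inverters of a microgrid stay synchronized by exchanging power over the
network lines. Fluctuations in load and generation therefore cause resistive
losses, whose expected value is a squared \hn norm in the linearized model.
Bamieh and Gayme \cite{BG} computed this norm for identical generators and uniform
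resistance-to-reactance ratios, and found that it does not depend on the network
topology. Tegling, Andreasson, Simpson-Porco and Sandberg \cite{TASS} then
obtained a closed form for \emph{distributed averaging proportional integral}
(DAPI) control, with communication gains proportional to the line susceptances.
Their formula shows that this controller reduces the losses.

The proof in \cite{TASS} splits the network into modes, checks the stability of
each mode by Routh's criterion, and solves a Lyapunov equation. For DAPI control,
this is a system of six linear equations, whose solution is not written out. The
same method underlies the later results in \cite{TS,ATSJ,FTS}. Closest to the
present work is \cite{ATSJ}, where the same modal integral arises from the
frequency response to a step and is again evaluated through a Lyapunov equation.
Alternatively, one can compute the third-order transfer function of a mode, check
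its stability, and insert its coefficients into a general formula such as those
in \cite{JNP} or \cite[Lemma~2 and Remark~5]{JPM}. The work then lies in that
formula, which \cite{JPM} also derives from a Lyapunov equation.

In this paper, we keep the modal decomposition of \cite{BG,TASS} and replace
everything after it by two scalar identities. The impulse response of a phase
angle is the step response of its frequency, and a step releases a known amount
of energy. The first identity says that this energy is dissipated by the droop
term and the averaging term together. The second determines the ratio of their
shares. This ratio is exactly the inner fraction in the formula of \cite{TASS}.

The tools are classical. Our energy is the usual Lyapunov function for swing
dynamics with integral control (see e.g.\ \cite{ZMD}). The first identity is a
version of the textbook fact that the energy lost in charging a capacitor does
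not depend on the resistance; see \cite{CS} for a related invariance under random
forcing. Multiplying a differential equation by derivatives of its solution and
integrating by parts is also an old device, and methods that evaluate quadratic
integrals without solving the equation go back at least to
\cite{JNP,Anke,Bellman}. Our contribution is the way these tools are combined to
prove the theorem of \cite{TASS}.

Section~\ref{sec:setup} recalls the model, and Section~\ref{sec:eval} states the
theorem and explains the argument. Section~\ref{sec:general} treats general
communication graphs, and Section~\ref{sec:discussion} concludes. The complete
proof of the theorem is Appendix~A.

\section{Problem setup}
\label{sec:setup}
Consider a connected undirected network with $N\ge2$ inverters. Let $L_B$ and
$L_G$ be its Laplacians, weighted by the line susceptances and conductances
respectively. The eigenvalues of $L_B$ are
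$0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with orthonormal eigenvectors
$u_1,\dots,u_N$. Let $L_C$ be the Laplacian of an undirected communication graph
with nonnegative weights.

\subsection{Inverter and controller models}
We use the linearized model of \cite{TASS}. The vectors
$\theta,\omega,\Omega\in\mathbb{R}^N$ contain the deviations of the phase angles,
frequencies and secondary control variables from an operating point, and $w$ is a
disturbance. The diagonal matrices $M$, $T$ and $K$ contain the droop
coefficients, filter time constants and integrator constants, all positive.

\noindent\textit{DAPI control:}
\begin{subequations}
\label{eq:model}
\begin{align}
\dot\theta&=\omega,\\
T\dot\omega&=-ML_B\theta-\omega+\Omega+w,\\
K\dot\Omega&=-\omega-L_C\Omega. \label{eq:integrator}
\end{align}
\end{subequations}

\noindent\textit{Standard droop control:} set $\Omega\equiv0$ and delete
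\eqref{eq:integrator}.

\subsection{System performance}
In the quadratic approximation, the instantaneous resistive loss is
$\theta^\top L_G\theta=y^\top y$, where $y=L_G^{1/2}\theta$. Denote the maps from
$w$ to $y$ by $H_{\rm DAPI}$ and $H_{\rm std}$. If such a map $H$ has impulse
response $h$, starts at rest and is driven by unit white noise, then
\begin{equation}
\label{eq:h2}
\|H\|_2^2=\int_0^\infty\operatorname{tr}(h^\top h)\,dt
=\lim_{t\to\infty}\mathbb{E}\{y^\top(t)y(t)\}.
\end{equation}
The squared \hn norm is thus the expected power loss.

\section{Performance analysis}
\label{sec:eval}
We work under the assumptions of \cite{TASS}:
\begin{enumerate}[(i)]
\item \textit{Identical inverters.} $M=mI$, $T=\tau I$ and $K=kI$, with
$m,\tau,k>0$.
\item \textit{Uniform resistance-to-reactance ratios.} $L_G=\alpha L_B$, with
$\alpha>0$.
\item \textit{Proportional communication gains.} $L_C=\gamma L_B$, with
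$\gamma\ge0$.
\end{enumerate}

\subsection{Input-output analysis}
The following is the main theorem of \cite{TASS}.

\begin{theorem}
\label{thm:main}
For a connected network under Assumptions (i)--(iii), the maps $H_{\rm std}$ and
$H_{\rm DAPI}$ are input-output stable, and
\begin{equation}
\label{eq:std}
\boxed{\|H_{\rm std}\|_2^2=\frac{\alpha}{2m}(N-1),}
\end{equation}
\begin{equation}
\label{eq:dapi}
\boxed{\|H_{\rm DAPI}\|_2^2=\frac{\alpha}{2m}\sum_{n=2}^N\frac{1}{1+\rho_n},}
\end{equation}
where
\begin{equation}
\label{eq:rho}
\rho_n=\frac{\gamma\tau\lambda_n+k}
{\gamma\lambda_n(\gamma\tau\lambda_n+k)+k^2m\lambda_n}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

Since every $\rho_n$ is positive, the DAPI losses are strictly smaller than the
droop losses, as observed in \cite{TASS}.

\subsection{Interpretation of the loss reduction}
Under droop control, mode $n\ge2$ is a mass $\tau$ on a spring of stiffness
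$m\lambda_n$, with a unit damper. A unit step force moves the equilibrium and
releases the energy $1/(2m\lambda_n)$, all of which ends up in the damper. The
mode's contribution to the losses is $\alpha\lambda_n$ times the energy absorbed
by this damper. The eigenvalue cancels, which explains why \eqref{eq:std} is
independent of the topology.

For $\gamma>0$, DAPI control attaches a second spring and a second damper, in
series with each other. They carry no static force, so the step releases the same
energy as before. The proof shows that the two dampers share it in the ratio
$1:\rho_n$. The first damper therefore absorbs the fraction $1/(1+\rho_n)$ that
appears in \eqref{eq:dapi}.

\section{Loss reduction with general communication graphs}
\label{sec:general}
The symmetry of the modes is needed to compute the shares, but the energy balance
holds for the network as a whole. The comparison between the controllers
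therefore survives without Assumption (iii) and with only part of
Assumption~(i). This result is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:general}
For a connected network, let $M=mI$ and $L_G=\alpha L_B$ with $m,\alpha>0$. Then,
for all positive diagonal $T$ and $K$ and every undirected communication graph
with nonnegative weights,
\[
\|H_{\rm DAPI}\|_2^2<\|H_{\rm std}\|_2^2=\frac{\alpha}{2m}(N-1).
\]
\end{proposition}
\begin{proof}
See Appendix~B.
\end{proof}

That the droop losses do not depend on $T$ is known, see \cite{PBD}. The point of
the proposition is the strict inequality, which does not require $L_C$ to commute
with $L_B$.

\section{Discussion}
\label{sec:discussion}
We have derived the loss formulas of \cite{TASS}, under their original
assumptions and including the case $\gamma=0$, from two scalar identities.
Stability needs no separate test, since it follows from the first identity. The
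second produces \eqref{eq:rho} in its stated form, so the characteristic
polynomial and the Gramian of a mode never have to be computed.

For a general communication graph, the argument gives an inequality but no closed
form. It also remains within the linearized model with noiseless frequency
measurements. Measurement noise can reverse the comparison between the
controllers, as the results of \cite{FTS} show.

\section*{Appendix}
For functions on $[0,\infty)$, write $\ip{f}{g}=\int_0^\infty fg\,dt$ and
$\|f\|^2=\ip{f}{f}$. We use one elementary fact. \emph{If a component $f$ of a
solution of $\dot x=Ax$ is square integrable, then $f$ and all its derivatives
decay exponentially.} Indeed, the Laplace transform of $f$ is rational. By the
Cauchy--Schwarz inequality, its modulus is at most
$\|f\|/\sqrt{2\operatorname{Re}s}$ for $\operatorname{Re}s>0$, so it has no pole
with $\operatorname{Re}s\ge0$.

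\subsection{Proof of Theorem~\ref{thm:main}}
Express all signals in the basis $u_1,\dots,u_N$. This preserves \eqref{eq:h2}
and splits \eqref{eq:model} into $N$ decoupled modes. With $a=m\lambda_n$ and
$c=\gamma\lambda_n$, mode $n$ is
\[
\dot\theta=\omega,\quad
\tau\dot\omega=w-a\theta-\omega+\Omega,\quad
k\dot\Omega=-\omega-c\Omega,
\]
with output $\sqrt{\alpha\lambda_n}\,\theta$, where all signals are now scalar.
Mode~$1$ has zero output, so let $n\ge2$.

Start the mode at rest and apply the step $w\equiv1$. The impulse response from
$w$ to $\theta$ is the derivative of the step response, and so it equals
$\omega$. Hence, the mode contributes $\alpha\lambda_n\|\omega\|^2$ to
\eqref{eq:h2}. In terms of $r=1-a\theta$, the equations read
\begin{equation}
\label{eq:step}
\dot r=-a\omega,\quad
\tau\dot\omega=r-\omega+\Omega,\quad
k\dot\Omega=-\omega-c\Omega,
\end{equation}
with $r(0)=1$ and $\omega(0)=\Omega(0)=0$. We first treat droop control, where
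$\Omega\equiv0$ replaces the last equation, and DAPI control with $c>0$.

\smallskip
\noindent\textit{Energy balance.} By \eqref{eq:step},
\[
\frac{d}{dt}\Big(\frac{r^2}{a}+\tau\omega^2+k\Omega^2\Big)
=-2\omega^2-2c\Omega^2 .
\]
The expression in parentheses is nonnegative and starts at $1/a$, so $\omega$ and
$\Omega$ are square integrable. They therefore decay exponentially with all their
derivatives, and so does $r=\tau\dot\omega+\omega-\Omega$. This proves
input-output stability, and integration over $[0,\infty)$ gives
\begin{equation}
\label{eq:total}
\|\omega\|^2+c\|\Omega\|^2=\frac1{2a}.
\end{equation}
For droop control, $\|\omega\|^2=1/(2a)$. Each of the $N-1$ modes then
contributes $\alpha/(2m)$, which is \eqref{eq:std}.

\smallskip
\noindent\textit{Ratio of the two shares.} For DAPI control, we have
$-\omega=k\dot\Omega+c\Omega$. In particular, $\Omega(0)=\dot\Omega(0)=0$, and so
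$\ip{\Omega}{\dot\Omega}=\ip{\dot\Omega}{\ddot\Omega}=0$. Using these relations
in the first and last equalities below, and integrating by parts in the middle,
we get
\begin{equation}
\label{eq:parts}
\begin{aligned}
ac\|\Omega\|^2&=-a\ip{\omega}{\Omega}=\ip{\dot r}{\Omega}=-\ip{r}{\dot\Omega}\\
&=-\ip{\tau\dot\omega+\omega-\Omega}{\dot\Omega}=(\tau c+k)\|\dot\Omega\|^2 .
\end{aligned}
\end{equation}
The same orthogonality, followed by \eqref{eq:parts}, gives
\[
\|\omega\|^2=c^2\|\Omega\|^2+k^2\|\dot\Omega\|^2
=\Big(c+\frac{k^2a}{\tau c+k}\Big)\,c\|\Omega\|^2 .
\]
The factor in parentheses is $1/\rho_n$, so $c\|\Omega\|^2=\rho_n\|\omega\|^2$.
Now \eqref{eq:total} becomes
\begin{equation}
\label{eq:mode}
\|\omega\|^2=\frac{1}{2a(1+\rho_n)}.
\end{equation}

Finally, if $c=0$, then $\Omega=-\theta/k$. The mode is then a droop mode with
$a$ replaced by $a+1/k=a(1+\rho_n)$, so it is input-output stable and
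\eqref{eq:mode} holds again. Multiplying \eqref{eq:mode} by $\alpha\lambda_n$ and
summing over $n\ge2$ proves \eqref{eq:dapi}. \hfill$\blacksquare$

\begin{rem}
The modal matrix printed in the appendix of the arXiv version of \cite{TASS} has
$-1/\tau$ as its $(2,3)$ entry. The model in that paper, reproduced in
\eqref{eq:model}, gives $+1/\tau$, which is the sign used here.
\end{rem}

\subsection{Proof of Proposition~\ref{prop:general}}
Let $g(t)$ be the impulse response matrix from $w$ to $\theta$. Its Laplace
transform is
\[
\big(s^2T+sI+mL_B+s(sK+L_C)^{-1}\big)^{-1},
\]
where the last term is absent for droop control. This matrix is symmetric, and
hence so is $g(t)$. Therefore
$\operatorname{tr}(g^\top L_Bg)=\operatorname{tr}(gL_Bg^\top)$, and
\begin{equation}
\label{eq:recip}
\|H\|_2^2=\alpha\sum_{n=2}^N\lambda_n\int_0^\infty|g(t)u_n|^2\,dt .
\end{equation}
Here, $g(t)u_n$ is the response $\omega(t)$ from rest to the step $w\equiv u_n$.
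Along this response, set $\phi=\theta-u_n/(m\lambda_n)$, so that
$T\dot\omega=-mL_B\phi-\omega+\Omega$. The energy
\[
E=m\,\phi^\top L_B\phi+\omega^\top T\omega+\Omega^\top K\Omega
\]
satisfies $E(0)=1/(m\lambda_n)$ and
$\dot E=-2|\omega|^2-2\Omega^\top L_C\Omega$. It follows that
\begin{equation}
\label{eq:bound}
\int_0^\infty|\omega|^2\,dt\le\frac1{2m\lambda_n},
\end{equation}
with equality if and only if $E\to0$ and $L_C\Omega\equiv0$.

Under droop control, $\omega$ and $\dot\omega$ tend to zero by
\eqref{eq:bound} and the elementary fact above. Then $L_B\phi\to0$, so $E\to0$
and equality holds.

Suppose that equality held under DAPI control. Then $L_C\Omega\equiv0$ and
\eqref{eq:integrator} would give $K\Omega=-\theta$. Since $E\to0$ forces
$\Omega\to0$, we would have $\theta\to0$, and hence
$m\,\phi^\top L_B\phi\to1/(m\lambda_n)>0$. This contradicts $E\to0$, so
\eqref{eq:bound} is strict. Substitution into \eqref{eq:recip} completes the
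proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{BG} B.~Bamieh and D.~F. Gayme, ``The price of synchrony: Resistive
losses due to phase synchronization in power networks,'' in \emph{American
Control Conf.}, 2013. arXiv:1209.6579.

\bibitem{TASS} E.~Tegling, M.~Andreasson, J.~W. Simpson-Porco, and H.~Sandberg,
``Improving performance of droop-controlled microgrids through distributed
PI-control,'' in \emph{American Control Conf.}, 2016, pp.~2321--2327.
arXiv:1601.08017.

\bibitem{TS} E.~Tegling and H.~Sandberg, ``On the coherence of large-scale
networks with distributed PI and PD control,'' arXiv:1703.03691, 2017.

\bibitem{ATSJ} M.~Andreasson, E.~Tegling, H.~Sandberg, and K.~H. Johansson,
``Coherence in synchronizing power networks with distributed integral control,''
arXiv:1703.10425, 2017.

\bibitem{FTS} H.~Flamme, E.~Tegling, and H.~Sandberg, ``Performance limitations
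of distributed integral control in power networks under noisy measurements,''
arXiv:1709.08893, 2017.

\bibitem{JNP} H.~M. James, N.~B. Nichols, and R.~S. Phillips, \emph{Theory of
Servomechanisms}. McGraw-Hill, 1947.

\bibitem{JPM} Y.~Jiang, R.~Pates, and E.~Mallada, ``Dynamic droop control in
low-inertia power systems,'' arXiv:1908.10983, 2019.

\bibitem{ZMD} C.~Zhao, E.~Mallada, and F.~D\"orfler, ``Distributed frequency
control for stability and economic dispatch in power networks,'' in
\emph{American Control Conf.}, 2015.

\bibitem{CS} A.~Clark and M.~C. Smith, ``Power absorption invariance for Brownian
spring forcing,'' in \emph{IEEE Conf. on Decision and Control}, 2012.

\bibitem{Anke} K.~Anke, ``Eine neue Berechnungsmethode der quadratischen
Regelfl\"ache,'' \emph{Z. Angew. Math. Phys.}, vol.~6, pp.~327--331, 1955.

\bibitem{Bellman} R.~Bellman, ``Notes on matrix theory. X. A problem in
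control,'' \emph{Quart. Appl. Math.}, vol.~14, pp.~417--419, 1957.

\bibitem{PBD} B.~K. Poolla, S.~Bolognani, and F.~D\"orfler, ``Optimal placement
of virtual inertia in power grids,'' \emph{IEEE Trans. Autom. Control}, vol.~62,
no.~12, 2017.
\end{thebibliography}

\end{document}
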